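# Static Prescribed Performance Control of Quadrotors: Enforceable Attitude Envelopes and the Role of Yaw

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the sets of attitudes to which locally Lipschitz static feedback can confine a quadrotor while its position error stays in a prescribed funnel. The inputs are unbounded. The mass, inertia and disturbance bounds are unknown, and the force disturbance is bounded uniformly in the angular velocity. We require ultimate boundedness inside a domain that, like any nested funnel, has the homotopy type of the attitude set. A connected open set of finite topological type can be enforced if and only if the forces available on it do not lie in a half-space and its Euler characteristic is zero. Under the same force condition, a controller that ignores yaw exists if and only if the allowed thrust directions form an annulus, or they fill the sphere and the thrust is reversible. With one-sided thrust and free attitude, position control therefore has to use yaw. A small change suffices: tilting the axis of the usual thrust-vectoring law gives prescribed performance from every initial attitude exactly when the tilt exceeds 45°.

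## I. INTRODUCTION

A quadrotor flying near a deck or an obstacle must respect bounds on both position and attitude, usually with poor knowledge of the forces acting on it. Prescribed performance control (PPC) [2] and funnel control [3] suit such tasks because they need no model and no internal state. Lapandić, Verginis, Dimarogonas and Wahlberg [1] designed a controller of this kind for position and yaw. It operates on a box of Euler angles and treats yaw as a separate channel. Its analysis assumes, among other things, that the tilt stays away from 90° and that the thrust never vanishes.

Related restrictions are common. The continuous designs in [4], [5] exclude some initial attitudes and need a nonzero desired force. No continuous feedback stabilizes an attitude globally [6], which motivates hybrid designs such as [7]. Willebeek-LeMair and Woolsey [8] recently obtained global practical tracking through free fall, using a switching rule and with angular acceleration as the input.

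A funnel specification, however, does not require convergence to an attitude, so [6] does not decide what static PPC can do. This raises two questions about the design choices in [1]. *Which sets of attitudes can a static controller enforce together with a position funnel? Can yaw be left out of that task?*

We answer both in Theorem 2, under the assumptions and the ultimate boundedness requirement of Section III. Besides an elementary condition on the available forces, the only obstruction is the Euler characteristic. The box of [1] cannot be enforced, although with reversible thrust it can once a segment is deleted from it. All of $SO(3)$ can be enforced, but not after a small ball is deleted. With one-sided thrust, every controller enforcing $SO(3)$ must break the yaw symmetry, and Theorem 3 gives an explicit one.

The closest work is that of Kvalheim and Koditschek [9], adapted to barrier functions by de Sa and Ames [10]. These papers derive necessary conditions for safety from the Poincaré–Hopf theorem, and our necessity proof applies their argument. The main contribution here is the converse for quadrotors, achieved by model-free feedback. We also use ideas from elsewhere: the cascade of [1], [2], practical stabilization through sustained motion [11], Wilson's interception of all orbits by disjoint transversals [12], and strictification of Lyapunov functions by integration [13].

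Sections II and III give the background and the problem. Section IV contains the controller and the classification, Section V gives examples, and Section VI concludes.

## II. PRELIMINARIES

A performance function is $\rho(t)=(\rho_0-\rho_\infty)e^{-lt}+\rho_\infty$ with $\rho_0\ge\rho_\infty>0$ and $l>0$. We write $e_1,e_2,e_3$ for the standard basis, $\hat a b=a\times b$, $\mathbb B$ for the open unit ball of $\mathbb R^3$, and $\chi$ for the Euler characteristic. The metric on $SO(3)$ is given by $\|R\hat a\|=\|a\|$. We use two classical facts.

**Fact 1** (Poincaré–Hopf–Morse; [14], [9, Lemma 1]). Let $M$ be a compact connected manifold with possibly empty boundary.

1. If $M$ carries a continuous nowhere vanishing vector field pointing strictly inward on $\partial M$, then $\chi(M)=0$.
2. Suppose a smooth field given near $\partial M$ is transverse to $\partial M$ and points outward exactly on $\partial_+M$. If $\chi(M)=\chi(\partial_+M)$, some smooth nowhere vanishing field on $M$ agrees with it near $\partial M$.

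**Fact 2** ([15, Ch. 3], [9, §2.2]). Suppose all solutions of a locally Lipschitz vector field on a manifold $D$ exist for $t\ge0$ and eventually remain in one compact set $K$. Then there is a global attractor with a smooth proper Lyapunov function. A large sublevel set $N$ is a compact manifold with $K\subset\operatorname{int}N$. It is a deformation retract of $D$, and the field points strictly inward on $\partial N$.

## III. PROBLEM STATEMENT

The vehicle has state $x=(p,v,R,\Omega)$ and dynamics

$$
\begin{aligned}
\dot p&=v, & m\dot v&=RF_T+F_d(t,x)-mge_3,\\
\dot R&=R\hat\Omega, & J\dot\Omega&=-\Omega\times J\Omega+\tau+\tau_d(t,x).
\end{aligned}\tag{1}
$$

The mass $m>0$ and the inertia $J=J^T>0$ are unknown. The inputs are the body-frame torque $\tau\in\mathbb R^3$ and force $F_T\in\mathcal F$. The thrust is *one-sided* if $\mathcal F=[0,\infty)e_3$ and *reversible* if $\mathcal F=\mathbb Re_3$. More generally, $\mathcal F$ may be any closed convex cone other than $\mathbb R^3$.

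The reference $p_r$ is $C^1$ with bounded derivative. With $e_p=p-p_r$, the tracking objective is

$$|e_{p_i}(t)|<\rho_{p_i}(t),\qquad i=1,2,3,\quad t\ge0.\tag{2}$$

**Assumption 1.** The disturbances are continuous and locally Lipschitz in $x$. For some unknown nondecreasing function $\gamma$,

$$\|F_d\|\le\gamma(\|e_p\|+\|v\|),\qquad \|\tau_d\|\le\gamma(\|e_p\|+\|v\|+\|\Omega\|).$$

This covers drag and bounded gusts of any size. It is narrower than the class in [1], where the disturbances may depend on $\dot x$ and $F_d$ may grow with $\Omega$.

An *envelope* is a connected open set $U\subset SO(3)$ diffeomorphic to the interior of a compact manifold with possibly empty boundary. We define enforceability at hover, which makes the negative results strongest. The controllers we construct also achieve (2) for every reference.

**Definition 1.** Let $p_r\equiv0$. A *static controller* is a locally Lipschitz map $(F_T,\tau):D\to\mathcal F\times\mathbb R^3$ on an open set $D$ of states. It *enforces* $U$ if:

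1. the projection $x\mapsto R$ maps $D$ into $U$ and is a homotopy equivalence $D\to U$;
2. for all $m,J,\gamma$ there is a compact $K\subset D$ such that, under Assumption 1, every solution starting in $D$ exists in $D$ for all $t\ge0$ and eventually remains in $K$.

The first requirement holds whenever $D$ is defined by $R\in U$ and nested funnels on the position, velocity and angular velocity errors. The second is the ultimate bound that PPC proofs normally provide.

The rotations $S$ about $e_3$ act on states by $(p,v,R,\Omega)\mapsto(p,v,RS,S^T\Omega)$. A controller is *yaw-symmetric* if $D$ and the inertial inputs $RF_T$, $R\tau$ are invariant under this action. In inertial coordinates, such a controller sees the attitude only through the thrust axis $b=Re_3$.

## IV. MAIN RESULTS

### A. Preliminaries

To include the shrinking yaw funnel of [1], we allow a moving envelope $\Phi_{\lambda(t)}(U)$. Here $\Phi_\lambda$ is a smooth family of diffeomorphisms of $SO(3)$, and $\lambda(t)$ is a $C^1$ curve of bounded speed in a compact subset $\Lambda$ of a manifold. A fixed envelope has $\Phi_\lambda=\mathrm{id}$.

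Let $P$ be the nearest-point projection onto $\mathcal F$. It is Lipschitz and positively homogeneous, $y^TPy=\|Py\|^2$, and $y\mapsto\|Py\|^2$ is $C^1$. For $q\in U$ and $n\in\mathbb S^2$, define

$$\beta(q,n,\lambda)=\|P(\Phi_\lambda(q)^Tn)\|^2\in[0,1].$$

Thus $\beta>0$ exactly when the vehicle can produce a force with a positive component along $n$. Our force condition is:

**(H)** For every $(n,\lambda)\in\mathbb S^2\times\Lambda$ there is $q\in U$ with $\beta(q,n,\lambda)>0$.

For a fixed envelope, (H) says that $\bigcup_{R\in U}R\mathcal F$ lies in no closed half-space.

**Definition 2.** A smooth family $X(\cdot,n)$, $n\in\mathbb S^2$, of vector fields on $U$ is a *steering field* if it has the following two properties.

**(S1)** Either $U=SO(3)$, or $X$ is independent of $n$ and there is a smooth proper function $E:U\to[0,\infty)$ such that, outside a compact set,

$$dE\cdot X\le-E\,(1+\|dE\|).\tag{3}$$

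**(S2)** For every $(n,\lambda)$, each forward orbit of $X(\cdot,n)$ contains a point where $\beta(\cdot,n,\lambda)>0$.

It is a *weak* steering field if (3) is required only on the level sets $E=1,2,3,\dots$

In both cases, every compact subset of $U$ lies in a compact set $N$ that is forward invariant under all the fields $X(\cdot,n)$. Take $N=SO(3)$, or $N=\{E\le k\}$ for a large integer $k$.

**Lemma 1.** For such $X$ and $N$, there are a $C^1$ function $G(q,n,\lambda)$ and a constant $c>0$ with

$$\partial_qG\cdot X\ge c-\beta\quad\text{on }N\times\mathbb S^2\times\Lambda.\tag{4}$$

*Proof.* Let $\beta_s(q,n,\lambda)$ be the value of $\beta$ after flowing from $q$ along $X(\cdot,n)$ for time $s$. The open sets $\{\int_0^T\beta_s\,ds>0\}$ increase with $T$, and by (S2) they cover $N\times\mathbb S^2\times\Lambda$. By compactness, $T^{-1}\int_0^T\beta_s\,ds\ge c$ there for some $T,c>0$. Put $G=\int_0^T(1-s/T)\beta_s\,ds$. Integration by parts gives

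$$\partial_qG\cdot X=\int_0^T(1-s/T)\,\partial_s\beta_s\,ds=-\beta+\frac1T\int_0^T\beta_s\,ds.\qquad\blacksquare$$

The next lemma routes the orbits of a field without zeros through prescribed open sets.

**Lemma 2.** Let $Y$ be a smooth nowhere vanishing field on a connected boundaryless manifold $Q$ of dimension $d\ge2$. Let $K\subset Q$ be compact, and let $B_1,\dots,B_\ell\subset Q$ be nonempty and open. There is a compactly supported diffeomorphism $h$ of $Q$ such that the forward $h_*Y$-orbit of every point of $h(K)$ meets every $B_j$.

*Proof.* Choose finitely many charts $(y,s)$, with $\|y\|<2$ and $|s|<2$, in which $Y$ is a positive multiple of $\partial_s$ and whose portions $\{\|y\|<1,\ s<0\}$ cover $K$.

We place closed transverse $(d-1)$-discs in these charts, one chart at a time. Let $A$ be the union of the discs already placed. For $\|y\|\le1$, the segment $\{y\}\times[0,1]$ meets $A$ in finitely many points, by transversality. Hence there are a closed disc $\Delta_y$ centered at $y$ and an open interval $I_y\subset(0,1)$ such that $\Delta_y\times I_y$ misses $A$. Finitely many $\Delta_y$ cover the closed unit disc. Place them at distinct heights $s_y\in I_y$. The new discs are disjoint from each other and from $A$.

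After one pass through the charts, the forward orbit of each point of $K$ meets a disc placed during that pass. Make $\ell$ passes, obtaining $\ell$ families of mutually disjoint discs.

Compactly supported diffeomorphisms of $Q$ act transitively on tuples of distinct points of any given length [16]. So some $h_1$ sends the centers of the $j$-th family into $B_j$, for all $j$. The discs have disjoint neighborhoods that are convex in their charts. A diffeomorphism $h_0$ supported in these neighborhoods shrinks each disc as close to its center as we wish. Then $h=h_1\circ h_0$ maps the whole $j$-th family into $B_j$. ∎

**Lemma 3.** Let $U$ be an envelope satisfying (H).

(a) If $\chi(U)=0$, a steering field exists.

(b) If $U$ is diffeomorphic to $\mathbb R^3$ and the thrust is reversible, a weak steering field exists.

*Proof.* (a) By (H) and compactness of $\mathbb S^2\times\Lambda$, there are nonempty open sets $B_1,\dots,B_\ell\subset U$ such that

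$$\text{for each }(n,\lambda),\quad\beta(\cdot,n,\lambda)>0\text{ throughout some }B_j.\tag{5}$$

Identify $U$ with the interior of a compact manifold $M$. Fact 1 gives a nowhere vanishing field $Y$ pointing strictly inward on $\partial M$. If $\partial M=\emptyset$, then $U=SO(3)$, and Lemma 2 with $K=U$ finishes the proof.

Otherwise, let $E$ be the reciprocal of a boundary defining function. Then $dE\cdot Y<0$ wherever $E\ge k$, for some $k$, so every forward orbit enters $K=\{E\le k\}$. By Lemma 2 and (5), $h_*Y$ satisfies (S2). It equals $Y$ outside a compact set, so multiplying it by a sufficiently large smooth positive function gives (3). This does not change the orbits.

(b) Every compact subset of $\mathbb R^3$ lies in the interior of a smooth solid torus. Hence $U$ is a union of compact solid tori with $N_k\subset\operatorname{int}N_{k+1}$. Choose a smooth proper $E\ge0$ with $N_k=\{E\le k\}$ and with each $k\ge1$ a regular value.

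The shells $M_1=N_1$ and $M_k=N_k\setminus\operatorname{int}N_{k-1}$ are connected, have Euler characteristic zero, and are bounded by tori. Applying Fact 1 to each shell gives a nowhere vanishing field $Y$ on $U$ equal to $-\nabla E$ near every $\partial N_k$.

Orbits cross these tori only inward, so each forward orbit eventually stays in one $\operatorname{int}M_k$. It cannot stay in the thin boundary collars where $Y=-\nabla E$. It therefore meets the compact set $K_k$ left after removing those collars from $M_k$.

With reversible thrust, every nonempty open set satisfies (H). We may thus choose sets as in (5) inside each $\operatorname{int}M_k$ and apply Lemma 2 there to $K_k$. The resulting field satisfies (S2) and still equals $-\nabla E$ near each $\partial N_k$. A positive rescaling gives (3) on these level sets. ∎

### B. Control Design

Fix a steering field or weak steering field $X$, gains $k_p,k_v,k_\omega>0$, and scalar performance functions $\rho_v,\rho_\omega$. Set $\mu=0$ if $U=SO(3)$, and $\mu=1$ otherwise.

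*1) PPC on position error:* Define

$$\xi_{p_i}=\frac{e_{p_i}}{\rho_{p_i}},\qquad v_{r,i}=-\frac{k_p\,\xi_{p_i}}{1-\xi_{p_i}^2}.\tag{6}$$

*2) PPC on velocity error:* The desired force $u$ and the applied force are

$$\xi_v=\frac{v-v_r}{\rho_v},\qquad u=-\frac{k_v\,\xi_v}{1-\|\xi_v\|^2},\qquad F_T=P(R^Tu).\tag{7}$$

*3) Attitude steering:* With $q=\Phi_\lambda^{-1}(R)$ and $n=u/\|u\|$, define $\Omega_r$ by

$$R\hat\Omega_r=(\mu+\|u\|)\,D\Phi_\lambda(q)\,X(q,n).\tag{8}$$

If $\mu=1$, then $X$ does not involve $n$. If $\mu=0$, the right side is positively homogeneous in $u$, and we extend it by zero at $u=0$. In both cases $\Omega_r$ is locally Lipschitz in $(q,u,\lambda)$.

*4) PPC on angular velocity error:* Set

$$\xi_\omega=\frac{\Omega-\Omega_r}{\rho_\omega},\qquad\tau=-\frac{k_\omega\,\xi_\omega}{1-\|\xi_\omega\|^2}.\tag{9}$$

The controller is defined when

$$\zeta=(\xi_p,\xi_v,q,\xi_\omega)\in\mathcal D=(-1,1)^3\times\mathbb B\times U\times\mathbb B.$$

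Any initial state with $q(0)\in U$ that satisfies (2) at $t=0$ is covered by choosing $\rho_v(0)$, and then $\rho_\omega(0)$, large enough.

### C. Stability Analysis

**Theorem 1.** Let Assumption 1 hold, let $X$ be a steering field, and let $\zeta(0)\in\mathcal D$. Then the closed loop (1), (6)–(9) has the following properties.

(i) The solution exists for all $t\ge0$, and $\zeta$ stays in a compact subset of $\mathcal D$. In particular, (2) holds, $R(t)\in\Phi_{\lambda(t)}(U)$, and $v,\Omega,F_T,\tau$ are bounded.

(ii) Eventually $\zeta$ remains in a compact subset of $\mathcal D$ that is independent of the initial state and depends on the disturbances only through $\gamma$.

For a weak steering field, (i) holds.

**Remark 1.** The controller computes no desired attitude. As the velocity error nears its funnel boundary, the attitude moves faster along $X$. By (S2), it reaches an orientation where thrust helps before the boundary is hit.

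*Proof.* We bound the components of $\zeta$ in turn on the maximal interval $[0,t_{\max})$ on which $\zeta\in\mathcal D$. All constants are independent of $t_{\max}$.

*Position.* We have

$$\rho_{p_i}\dot\xi_{p_i}=-\frac{k_p\xi_{p_i}}{1-\xi_{p_i}^2}+\big(\rho_v\xi_{v_i}-\dot p_{r,i}-\dot\rho_{p_i}\xi_{p_i}\big).$$

The term in parentheses is bounded. Hence $\frac d{dt}\xi_{p_i}^2\le-1$ whenever $|\xi_{p_i}|$ exceeds a constant smaller than one. So $\xi_p$ stays in a compact subset of $(-1,1)^3$. It follows that $v_r$, $v$, $\dot v_r$ and $F_d$ are bounded.

*Attitude.* Since $\Omega=\Omega_r+\rho_\omega\xi_\omega$ and $SO(3)\times\Lambda$ is compact,

$$\dot q=(\mu+\|u\|)X(q,n)+w_q,\qquad\|w_q\|\le C_0.\tag{10}$$

If $U\ne SO(3)$, then $\mu=1$, and $\dot E\le-E$ wherever (3) holds and $E\ge C_0$. Thus $q$ stays in $N=\{E\le k\}$ for a large integer $k$. If $U=SO(3)$, put $N=U$. Let $G$ and $c$ be given by Lemma 1 for this $N$.

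*Velocity.* By the first step, $\rho_v\dot\xi_v=RF_T/m+w_v$ with $w_v$ bounded. Let $W=-\ln(1-\|\xi_v\|^2)$. Since $u^TRF_T=\|F_T\|^2$,

$$\dot W=-\frac2{k_v}u^T\dot\xi_v\le-c_1\|F_T\|^2+C_1\|u\|\tag{11}$$

with $c_1>0$.

Suppose $\|\xi_v\|\ge1/2$. Then $\|\dot n\|\le2\|\dot\xi_v\|$, which is at most a constant times $1+\|F_T\|$. Also $\|u\|\beta\le\|u\|\sqrt\beta=\|F_T\|$. The derivatives of $G$ are bounded on $N\times\mathbb S^2\times\Lambda$, so (4) and (10) give

$$\dot G\ge c\|u\|-C_2(1+\|F_T\|).\tag{12}$$

Put $L=(C_1+1)/c$ and $V=W-LG$. By (11) and (12),

$$\dot V\le-\|u\|-c_1\|F_T\|^2+LC_2(1+\|F_T\|)\le-\|u\|+C_3.$$

Since $\|u\|\to\infty$ as $W\to\infty$, there is $W_0$ such that $\dot V\le-1$ whenever $W\ge W_0$. Let $\delta=L(\max G-\min G)$, with the extrema taken over $N\times\mathbb S^2\times\Lambda$. On any interval $[s,t]$ on which $W\ge W_0$,

$$W(t)\le W(s)+\delta-(t-s).\tag{13}$$

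Hence $W\le\max\{W(0),W_0\}+\delta$ throughout. Consequently $u$, $F_T$, $\dot u$ and $\dot q$ are bounded.

*Angular velocity.* The previous step shows that $t\mapsto\Omega_r$ is bounded and Lipschitz. So $\Omega$ and $\tau_d$ are bounded, and almost everywhere

$$\rho_\omega\dot\xi_\omega=-\frac{k_\omega J^{-1}\xi_\omega}{1-\|\xi_\omega\|^2}+w_\omega$$

with $w_\omega$ bounded. As $J^{-1}$ is positive definite, $\frac d{dt}\|\xi_\omega\|^2\le-1$ at almost every time at which $\|\xi_\omega\|$ exceeds a constant smaller than one.

*Conclusion.* We have shown that $\zeta$ stays in a compact subset of $\mathcal D$. Therefore $t_{\max}=\infty$, which proves (i).

For (ii), note that $C_0$ and the threshold in the position step do not depend on the initial state. For a steering field, $\dot E\le-E$ holds outside a fixed compact set. So after a finite time, $\xi_p$ and $q$ lie in fixed compact sets. Repeat the velocity step from that time, with constants that no longer depend on the initial state. By (13), $W$ falls to $W_0$ or below in finite time, and afterwards stays at most $W_0+\delta$. Repeating the angular velocity step then gives (ii). ∎

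### D. Enforceable Envelopes

**Theorem 2.** Let $U$ be a fixed envelope and $\mathcal F\ne\mathbb R^3$ a closed convex cone.

(a) A static controller enforcing $U$ exists if and only if (H) holds and $\chi(U)=0$.

(b) Suppose $\mathcal F$ is invariant under rotations about $e_3$ and $U=\{R:Re_3\in\Sigma\}$, where $\Sigma\subset\mathbb S^2$ is open and diffeomorphic to the interior of a compact connected surface. A yaw-symmetric static controller enforcing $U$ exists if and only if (H) holds and either

- $\Sigma$ is an annulus, or
- $\Sigma=\mathbb S^2$ and the thrust is reversible.

In every positive case, the controller can be taken of the form (6)–(9), with arbitrary positive gains, and the conclusions of Theorem 1 hold.

**Remark 2.** In (b), $U$ is a circle bundle, so $\chi(U)=0$. If (H) holds, every failure in (b) is therefore caused by the symmetry alone.

*Proof. Sufficiency in (a).* Combine Lemma 3(a) with Theorem 1. For $p_r\equiv0$ and constant performance functions, the controller is static and $x\mapsto\zeta$ identifies its domain with $\mathcal D$. Both requirements of Definition 1 follow.

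*Sufficiency in (b).* Here $\beta$ depends on $R$ only through $b$. The controller is yaw-symmetric whenever $R\Omega_r$ depends only on $(b,u)$.

If $\Sigma$ is an annulus, then $\chi(\Sigma)=0$, and the proof of Lemma 3(a) applies on $\Sigma$. It yields a field $Y$ and a function $E$ satisfying (3) and (S2) there. Define $X(R)=(b\times Y(b))^\wedge R$. Along $X$ we have $\dot b=Y(b)$, so $X$ is a steering field with the proper function $R\mapsto E(Re_3)$.

If $\Sigma=\mathbb S^2$ and the thrust is reversible, take $X(R,n)=(b\times n)^\wedge R$. Then $\beta=(b^Tn)^2$ and $\frac d{dt}(b^Tn)=1-(b^Tn)^2$ along $X$. This gives (S2).

*Necessity of (H).* If (H) fails at $n$, every available force satisfies $n^TRF_T\le0$. The constant disturbance $F_d=mge_3-n$ gives $m\,n^T\dot v\le-1$, so no solution is bounded.

*Necessity in (a).* We use the perturbation argument of [9]. Take $m=1$, $J=I$, $F_d=ge_3$ and $\tau_d=0$, so that $\dot v=RF_T$. Fact 2 gives a compact connected manifold $N$ with $\chi(N)=\chi(D)=\chi(U)$, on whose boundary the closed-loop field points strictly inward.

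Choose $z\notin\mathcal F$ and subtract $\varepsilon Rz$ from the $\dot v$ component of this field. For small $\varepsilon>0$, the new field still points inward on $\partial N$. It has no zero, because $F_T=\varepsilon z$ is impossible. By Fact 1, $\chi(U)=0$.

*Necessity in (b).* With the same data, a yaw-symmetric closed loop descends to the quotient $\bar D=D/\mathbb S^1$, with coordinates $(p,v,b,R\Omega)$. Fact 2 applies there. The map $D\to U$ is a map of principal circle bundles and a homotopy equivalence. By the homotopy exact sequences and Whitehead's theorem, $\bar D\to\Sigma$ is also a homotopy equivalence.

The preceding argument therefore gives $\chi(\Sigma)=0$ whenever there is a continuous map $Z:\Sigma\to\mathbb R^3$ with $Z(Re_3)\notin R\mathcal F$ for all $R\in U$.

If $\Sigma\ne\mathbb S^2$, there is a continuous $\sigma:\Sigma\to SO(3)$ with $\sigma(b)e_3=b$, and $Z(b)=\sigma(b)z$ is such a map. Thus $\chi(\Sigma)=0$, and the planar surface $\Sigma$ is an annulus.

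If $\Sigma=\mathbb S^2$, then $\chi(\Sigma)=2$, so neither $Z(b)=b$ nor $Z(b)=-b$ is such a map. Hence $\pm e_3\in\mathcal F$. The only rotationally invariant convex cone other than $\mathbb R^3$ containing both vectors is $\mathbb Re_3$. ∎

**Remark 3.** The topological conditions were derived from one vehicle and one constant disturbance, so knowledge of the model does not remove them. The proof also applies to time-invariant, locally Lipschitz dynamic controllers, with $D$ taken in the extended state space. In particular, adding yaw-invariant integrator or observer states in $\mathbb R^k$ cannot rescue a globally defined yaw-symmetric design with one-sided thrust.

**Remark 4.** For $\mathcal F\subset\mathbb Re_3$, the obstruction in (a) persists away from zero net force. Fix $r>0$. Suppose only that all solutions eventually remain in one compact $K\subset D$ when $\tau_d=0$ and $F_d=mge_3-f$, with $f$ constant and $\|f\|=r$. Let $Y_f$ be the closed-loop field, and take $N$ from Fact 2 for one such $f$.

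The zeros of every $Y_f$ lie in $K$, so all these fields have the same index $\pm\chi(D)$ on $N$. On $N\times r\mathbb S^2$, consider the field $(Y_f(x),Z(x,f))$, where $Z$ is continuous and tangent to the sphere. It has no boundary zero, so its index does not depend on $Z$. Taking $Z$ to be the gradient of a height function gives index $\pm2\chi(D)$. Taking $Z$ to be the tangential part of $Re_1$ gives no zeros, because $Y_f(x)=0$ forces $Re_3\parallel f$. Hence $\chi(D)=0$.

## V. EXAMPLES

*1) Free attitude:* The usual thrust-vectoring command is proportional to $e_3\times R^Tu$; compare [4]. By Theorem 2(b), no yaw-symmetric modification of it enforces $SO(3)$ with one-sided thrust. We instead replace (8) by

$$\Omega_r=a\times\big(R^Tu-\|u\|e_3\big),\tag{14}$$

where $a$ is a constant vector with $a_3>0$. The usual command is the case $a\parallel e_3$.

**Theorem 3.** Let the thrust be one-sided and $U=SO(3)$. If $a_1^2+a_2^2>a_3^2$, then under Assumption 1 the controller (6), (7), (14), (9) has both properties in Theorem 1 for every $\zeta(0)\in\mathcal D$. If $a_1^2+a_2^2\le a_3^2$, some solution leaves the funnel even without disturbances.

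*Proof.* Law (14) is (8) with $X(R,n)=R\,(a\times(\nu-e_3))^\wedge$ and $\nu=R^Tn$. Along this field,

$$\dot\nu=\nu\times\big(a\times(\nu-e_3)\big)=(1-\nu_3)a-(a^T\nu)(\nu-e_3).$$

In the stereographic coordinate $w=(\nu_1,\nu_2)/(1-\nu_3)$, this becomes

$$\dot w=(a_1,a_2)+a_3w.$$

Now $\beta=0$ means $\nu_3\le0$, that is, $\|w\|\le1$. The only bounded forward solution is $w\equiv-(a_1,a_2)/a_3$. If $a_1^2+a_2^2>a_3^2$, it lies outside the closed unit disc. Then (S2) holds and Theorem 1 applies.

Otherwise, the unit vector $\nu^*=e_3-2a_3a/\|a\|^2$ satisfies $\nu_3^*\le0$ and $a\times(\nu^*-e_3)=0$. Take $p_r\equiv0$ and start at rest at the origin with $R^Te_3=\nu^*$. During vertical free fall at this attitude, $u=\|u\|e_3$, so $F_T$, $\Omega_r$ and $\tau$ all vanish. Free fall therefore solves the closed loop until it reaches the funnel boundary. ∎

For $a_2=0$ and $\bar u=R^Tu$, law (14) reads

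$$\Omega_r=a_3\,e_3\times\bar u+a_1\,(0,\ \|u\|-\bar u_3,\ \bar u_2)^T.$$

The added term vanishes when the thrust is aligned with $u$, so level hover remains an equilibrium. To first order in the misalignment, it is a pure yaw command.

*2) The Euler box:* Let $U=\{|\phi|<\bar\pi,\ |\theta|<\bar\pi,\ |\psi|<\rho_\psi(0)\}$ in the roll, pitch and yaw angles of [1], with $\bar\pi<\pi/2$ and $\rho_\psi(0)<\pi$. Then $\chi(U)=1$, so $U$ cannot be enforced. Deleting the segment $\phi=\theta=\bar\pi/2$ leaves an open solid torus, which can be enforced with reversible thrust.

To track a $C^1$ yaw reference $\psi_r$ with bounded derivative, choose a smooth field on $SO(3)$ equal to $-\psi\,\partial_\psi$ on the closed box. Let $\Phi_{\lambda(t)}$ be its flow for time $\ln(\rho_\psi(0)/\rho_\psi(t))$, followed by the rotation through $\psi_r(t)$ about the vertical. Then $R(t)\in\Phi_{\lambda(t)}(U)$ expresses the tilt bounds and the yaw funnel of [1].

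With reversible thrust and Assumption 1, Lemma 3(b) and Theorem 1(i) give a memoryless controller on the *whole* box. It keeps position and yaw in their funnels, respects the tilt bounds, and has bounded inputs along each solution. What the Euler characteristic rules out on the box is thus precisely the ultimate bound independent of the initial state.

*3) Forbidden attitudes:* Suppose the thrust is one-sided. A tilt limit strictly between 90° and 180° satisfies (H) and makes $\Sigma$ a disc. It can be enforced, but only by a controller that uses yaw. The complement of a small closed ball in $SO(3)$ has $\chi=1$. It cannot be enforced, although it contains every thrust direction.

## VI. CONCLUSION

In the sense of Definition 1, the attitude envelopes enforceable by static feedback are exactly those that satisfy the force condition and have Euler characteristic zero. Controllers that ignore yaw are limited to annuli of thrust directions, or to the whole sphere with reversible thrust. For free attitude and one-sided thrust, the explicit law (14) suffices.

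The results assume unlimited inputs. They do not assert convergence to hover, and the general construction can keep the attitude moving indefinitely. No simulations or experiments are reported. The classification under input bounds remains open.
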